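# Rank-Independent For-Each Spectral Sketches of Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Every hypergraph on $n$ vertices has a spectral sparsifier with nearly linearly many hyperedges, but writing it down takes about $nr$ bits when hyperedges have $r$ vertices. Kapralov, Krauthgamer, Tardos and Yoshida [STOC'21] asked whether another data structure can avoid the factor $r$. They ruled this out, for small $r$ or for sub-constant error, when all queries must be answered correctly at once.

We show that the factor disappears when each query only has to be answered correctly with constant probability. Every unweighted hypergraph, of any rank and with any number of hyperedges, has a sketch of $\widetilde O(n/\epsilon^2)$ bits that estimates the energy of each fixed vector within $1\pm\epsilon$. The sketch is a hypergraph with positive and negative weights. For polynomially many hyperedges, the same space suffices for a linear sketch, and hence in dynamic streams.

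Both relaxations are necessary. Approximating all cuts at once takes $\Omega(nr\log(n/r)/\epsilon^2)$ bits whenever $4\le r\le n/8$ and $n^{-1/2}\le\epsilon\le2^{-8}$. A random hypergraph with non-negative weights that preserves each cut within $1\%$ with probability $0.999$ needs total size $\Omega(nr)$ for $3\le r\le\sqrt n$.

Finally, for small $\epsilon$ and $r\ge\epsilon^{-\Omega(1)}$, we determine the space needed for every failure probability $\delta\le 1/3$. It is $\widetilde\Theta(n\min\{r,\log(1/\delta)\}/\epsilon^2)$ bits for unweighted hypergraphs, and $n$ times as much for directed ones.

## 1 Introduction

One purpose of sparsification is to save space. For a graph, the number of edges measures space up to a logarithmic factor. For a hypergraph it does not, since a single hyperedge can take $n$ bits to describe. This paper studies how many bits are needed to approximate the energy of a hypergraph, by a sparsifier or by any other means.

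**Graphs.** The energy of $x\in\mathbb R^V$ in a weighted graph is $\sum_{uv}w_{uv}(x_u-x_v)^2$. A *for-all* sketch approximates it within $1\pm\epsilon$ for all $x$ simultaneously. A *for-each* sketch is randomized and succeeds with good probability on each fixed $x$. The optimal sizes are $\widetilde\Theta(n/\epsilon^2)$ and $\widetilde\Theta(n/\epsilon)$ bits, respectively [ACK+16, CKST19, JS18]. (Throughout, a tilde hides factors polylogarithmic in $n/\epsilon$.) Moreover, a for-each sketch of almost optimal size can itself be a graph [CGP+18]. So for constant $\epsilon$, neither the type of guarantee nor the form of the sketch matters much.

**Hypergraphs.** The energy in a weighted hypergraph $G=(V,E,w)$ is
$$Q_G(x)=\sum_{e\in E}w_e\max_{u,v\in e}(x_u-x_v)^2 ,$$
and $\mathrm{cut}_G(S)=Q_G(1_S)$ is the weight of the hyperedges that meet both $S$ and its complement. The *rank* $r$ is the largest size of a hyperedge. The *total size* of $G$ is $\sum_e|e|$.

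Spectral sparsifiers of hypergraphs were introduced by Soma and Yoshida [SY19], and $\widetilde O(n/\epsilon^2)$ hyperedges are now known to suffice [JLS23, Lee23]. This gives for-all sketches of $\widetilde O(nr/\epsilon^2)$ bits, which is quadratic in $n$ for large rank. Kapralov, Krauthgamer, Tardos and Yoshida [KKTY21a] asked whether $\widetilde O(n)$ bits could suffice, perhaps by using hyperedges that are not in the input. Using Ruzsa–Szemerédi graphs, they gave a negative answer for for-all sketches in the ranges shown in Table 1.

### 1.1 Results

**Sketches of size independent of the rank.** Our main result gives a positive answer in the for-each model. It applies to more general queries. For a pseudometric $d$ on $V$, let
$$Q_G(d)=\sum_{e\in E}w_e\,\mathrm{diam}_d(e)^2 .$$
The choice $d(u,v)=|x_u-x_v|$ gives $Q_G(x)$. Other choices give multiway cuts, energies of vector-valued embeddings, and sums of $p$-th powers for $0<p\le2$. A *signed hypergraph* is one whose weights may be negative. Its energy is defined by the same formula.

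**Theorem 1.1.** *Let $G$ be a hypergraph on $n$ vertices with weights at least $1$ and total weight $W$, and let $0<\epsilon\le1/2$. In randomized polynomial time one can compute a signed hypergraph $\widetilde G$ on the same vertices, of total size $O(n\epsilon^{-2}\log^3(n/\epsilon))$, such that for each fixed pseudometric $d$,*
$$\Pr\big[Q_{\widetilde G}(d)=(1\pm\epsilon)Q_G(d)\big]\ge0.999 .$$
*Each weight of $\widetilde G$ can be stored in $O(\log(n/\epsilon)+\log\log 4W)$ bits.*

An unweighted hypergraph has $W\le2^n$, so its sketch takes $\widetilde O(n/\epsilon^2)$ bits. Evaluating the sketch on a vector takes $\widetilde O(n/\epsilon^2)$ arithmetic operations.

A second construction is linear and local to the vertices. It depends polylogarithmically on the number of hyperedges.

**Theorem 1.2.** *Consider hypergraphs with at most $m$ distinct hyperedges and integer weights in $[1,W]$. There is a sketch that estimates $Q_G(d)$ within $1\pm\epsilon$ with probability $0.999$ for each fixed pseudometric $d$, in which every vertex holds an integer vector of $\epsilon^{-2}\log^{O(1)}(nmW)$ bits. Given shared random bits, this vector is a sum of contributions from the hyperedges containing the vertex. The sketch can be maintained under insertions and deletions of whole weighted hyperedges in $n\epsilon^{-2}\log^{O(1)}(nmW)$ bits, including the random bits.*

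**Table 1.** Bits needed for unweighted hypergraphs of rank $r$.

| guarantee | bound | range | reference |
|---|---|---|---|
| all vectors | $\widetilde O(nr/\epsilon^2)$ | any | [JLS23, Lee23] |
| all cuts | $\Omega(nr)$ | $r=n^{O(1/\log\log n)}$, small constant $\epsilon$ | [KKTY21a] |
| all cuts | $nr/2^{O(\sqrt{\log n})}$ | $\epsilon=2^{-\Theta(\sqrt{\log n})}$ | [KKTY21a] |
| all cuts | $\Omega(nr\log(n/r)/\epsilon^2)$ | $4\le r\le n/8$, $n^{-1/2}\le\epsilon\le2^{-8}$ | Theorem 1.3 |
| each vector | $\widetilde O(n/\epsilon^2)$ | any | Theorem 1.1 |
| each vector, failure $\delta$ | $\widetilde\Theta(n\min\{r,\log\frac1\delta\}/\epsilon^2)$ | $r\ge\epsilon^{-\Omega(1)}$, small $\epsilon$ | Theorem 1.5 |

**Both relaxations are necessary.** The output of Theorem 1.1 differs from a sparsifier in two ways: its guarantee is for-each, and its weights are signed. Giving up either relaxation brings back the factor $r$.

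**Theorem 1.3.** *Let $4\le r\le n/8$ and $n^{-1/2}\le\epsilon\le2^{-8}$. Any sketch for unweighted $r$-uniform hypergraphs that, with probability $2/3$, approximates all cuts within $1\pm\epsilon$ has $\Omega(nr\log(n/r)/\epsilon^2)$ bits.*

This matches the cost of storing a sparsifier in all three parameters, up to polylogarithmic factors. The proof does not use Ruzsa–Szemerédi graphs.

**Theorem 1.4.** *Let $3\le r\le n$, with $n$ sufficiently large. For each of the following two guarantees there is an unweighted hypergraph $G$ of rank at most $r$ such that the stated bound holds for every random hypergraph $H$ on the same vertices with non-negative weights.*

1. *If $H$ preserves each fixed cut of $G$ within $1\pm0.01$ with probability $0.999$, its expected total size is $\Omega(n\min\{r,\sqrt n\})$.*
2. *If $H$ preserves the energy of each fixed vector within $1\pm1/(24\log r)$ with probability $0.999$, its expected total size is $\Omega(nr)$.*

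The hyperedges of $H$ are arbitrary. Thus, in contrast with graphs, negative weights can reduce the size of a for-each sketch from quadratic to nearly linear.

**From for-each to for-all.** To reach failure probability $\delta$, one can repeat Theorem 1.1 or store a sparsifier. The better of the two is nearly optimal.

**Theorem 1.5.** *Fix $\gamma>0$, and let $\epsilon$ be sufficiently small in terms of $\gamma$. Let $\epsilon^{-\gamma}\le r\le n$ and $0<\delta\le1/3$. For unweighted hypergraphs of rank at most $r$, the optimal size of a sketch that answers each query within $1\pm\epsilon$ with probability $1-\delta$ is*
$$\widetilde\Theta_\gamma\big(n\min\{r,\log(1/\delta)\}/\epsilon^2\big)\text{ bits}.$$
*This holds both for cut queries and for vector queries.*

**Directed hypergraphs.** A hyperarc $e$ has a tail $t(e)$ and a head $h(e)$, which are disjoint and non-empty. Its size is $|t(e)|+|h(e)|$, and its energy is $w_e\max_{u\in t(e),v\in h(e)}(x_u-x_v)_+^2$.

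**Theorem 1.6.** *For unweighted directed hypergraphs, Theorem 1.5 holds with the bound $\widetilde\Theta_\gamma(n^2\min\{r,\log(1/\delta)\}/\epsilon^2)$. For $5\le r\le n/8$ and $n^{-1/2}\le\epsilon\le2^{-8}$, a for-all cut sketch needs $\Omega(n^2r\log(n/r)/\epsilon^2)$ bits.*

### 1.2 Related Work

The number of hyperedges in a spectral sparsifier was made nearly linear in [KKTY21b] and improved in [JLS23, Lee23, LZ26]. Linear sketches that recover a sparsifier were given for cuts by Khanna, Putterman and Sudan [KPS24b], and for energies by Khanna, Li and Putterman [KLP25]. Their size is at least proportional to $nr$. Chekuri and Xu [CX18] obtained total size $O(kn)$ by deleting vertices from hyperedges, but their certificates preserve connectivity only up to $k$.

For cuts in unweighted hypergraphs with polynomially many hyperedges, a rank-independent for-each sketch follows from known tools. One applies a distinct-elements sketch to the incidence vectors of Guha, McGregor and Tench [GMT15]. Section 3.1 explains why this does not give energies.

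For directed hypergraphs, Oko, Sakaue and Tanigawa [OST23] constructed sparsifiers with $\widetilde O(n^2/\epsilon^2)$ hyperarcs. Earlier for-all lower bounds were $\Omega(n^2/\epsilon)$ bits [KK24] and, for sub-constant $\epsilon$, $n^{3-o(1)}$ bits [KPS24a].

Our proofs use several known ideas.

- The estimator in Section 4 is the recursive sketch of Braverman and Ostrovsky [BO13], which builds on [IW05]. We analyze it under an additive error guarantee.
- Section 5 uses greedy spanners [ADD+93]. Spanners were used for sparsification in [KX16, OST23]. Our random coloring is close in spirit to constructions of fault-tolerant spanners [DK11, PST24].
- Section 6 applies heavy-hitter sketches to potential differences, as in [KLM+14]. Its random partition is a form of the vertex sampling in [GMT15, KLP25].
- The bit lower bounds are reconstruction arguments in the tradition of [DN03]. The closest precedents are the bounds for graph cuts [ACK+16] and itemset frequencies [LMTU16]. For constant $\epsilon$ and $r=\Theta(n)$, the argument reduces to a direct subset-sum reconstruction for coverage functions, and we claim no novelty for that case.

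### 1.3 Discussion

A for-each guarantee covers queries chosen independently of the sketch. In particular, one cannot minimize $Q_{\widetilde G}$ in place of $Q_G$.

Some assumption relating $r$ and $\epsilon$ is needed in Theorem 1.5, because graphs have sketches of size $\widetilde O(n/\epsilon)$. We do not determine the trade-off when $r=\epsilon^{-o(1)}$. We also leave open whether Theorem 1.2 extends to streams that add and remove single vertices of a hyperedge.

## 2 Preliminaries

Logarithms are in base $2$, and $C=10^4$. We write $a=(1\pm\epsilon)b$ for $|a-b|\le\epsilon b$.

### 2.1 Hypergraphs and Sketches

Hyperedges have at least two vertices, and unweighted hypergraphs have no repeated hyperedges. Given a query $d$, the *length* of a hyperedge is
$$\rho_e=\sqrt{w_e}\,\mathrm{diam}_d(e),$$
so that $Q_G(d)=\sum_e\rho_e^2$.

A sketch of size $B$ consists of an encoder, which maps a hypergraph to $\{0,1\}^B$, and a decoder, which answers queries from this string. In lower bounds, the two may share a random string, independent of the input, at no cost.

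Suppose an estimate fails with probability at most $\delta\le1/3$. The median of an odd number $R$ of independent copies then fails with probability at most
$$(4\delta(1-\delta))^{R/2}\le\delta^{R/20}.\tag{1}$$

### 2.2 Known Tools

**Theorem 2.1** ([JLS23, Lee23]; [OST23]). *Every hypergraph has a reweighted subhypergraph with $O(n\epsilon^{-2}\log^2n)$ hyperedges that preserves the energy of every vector within $1\pm\epsilon$. For directed hypergraphs, $O(n^2\epsilon^{-2}\log^3(n/\epsilon))$ hyperarcs suffice.*

Suppose the input is unweighted and the sparsifier has $M$ hyperedges. Each of its weights is at most $2|E|\le2\cdot3^n$, as one sees from a cut that cuts the hyperedge. Dropping the weights below $\epsilon/M$ changes each energy by at most $\epsilon Q_G(x)$. The other weights can be rounded to powers of $1+\epsilon$. Hence the sparsifier can be stored in $\widetilde O(nr/\epsilon^2)$ bits, or $\widetilde O(n^2r/\epsilon^2)$ bits in the directed case.

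**Lemma 2.2** (Heavy hitters [CCF04, AMS99]). *For $\theta,\beta\in(0,1)$ there is a random $\{0,\pm1\}$-matrix $\Pi$ with $N$ columns and $O(\theta^{-2}\log(N/\beta))$ rows, generated from $O(\log(N/\beta)\log(N/\theta))$ random bits, with the following property. For each fixed $z\in\mathbb R^N$, one can compute from $\Pi z$ a set $I$ such that, with probability $1-\beta$,*
$$\{i:|z_i|\ge\theta\|z\|_2>0\}\subseteq I\subseteq\mathrm{supp}(z).$$

Indeed, CountSketch gives $\hat z$ with $\|\hat z-z\|_\infty\le\theta\|z\|_2/8$, and the AMS sketch gives $\nu\in[\|z\|_2,2\|z\|_2]$. Take $I=\{i:|\hat z_i|>\theta\nu/4\}$.

## 3 Technical Overview

### 3.1 Sketching the Energy

Consider a vector that rises from $0$ to $1$ in $L$ equal steps. Suppose that $L$ hyperedges cross each single step and one further hyperedge spans all the steps. The long hyperedge carries half of the energy, but only about a $1/L$ fraction of each threshold cut. It may also be long because of just one of its $r$ vertices. Approximate cut values miss this hyperedge, and a small random sample of its vertices misses the outlier.

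We therefore first estimate every length up to additive error $\eta\sqrt{Q}$, where $Q$ is the energy. We do this by finding a subset of each hyperedge, its *core*, with nearly the same diameter. We then repeat on random subsamples of the hyperedges. Sparser samples have less energy, so their cores are more accurate. Each level corrects the error of the previous one, and these corrections are the source of the negative weights.

We find cores in two ways.

- In Section 5, we color the hyperedges at random and build a spanner in each color. A vertex is left out of a core only if a short path through other hyperedges joins it to the core. Those hyperedges carry little energy in expectation.
- In Section 6, we hash the vertices into about $|e|$ buckets, so that $e$ often meets a bucket in a single pair. Each bucket then sees an ordinary graph of energy $O(Q)$, whose long edges can be recovered. The buckets are disjoint, so their number does not affect the space per vertex.

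### 3.2 Lower Bounds

For the bit lower bounds, each hyperedge consists of a few *address* vertices and many random *data* vertices. A cut can select a box of addresses and one bit of the data. Its value reveals the sum of that bit over the box. Such sums give enough Fourier coefficients to recover a constant fraction of the information. The same addresses serve all data vertices, which yields the factor $r$.

For Theorem 1.4 we use sunflowers. If a kernel vertex has small degree in $H$, its hyperedges must be heavy. A suitable query then meets these heavy hyperedges and is overestimated, since $H$ has no negative weights to compensate.

## 4 From Lengths to Energy

In this section hyperedges carry distinct labels from a finite set. We identify a hyperedge with its label, and set $\rho_\lambda=0$ for unused labels $\lambda$.

**Definition 4.1.** An *$(\eta,\beta)$-length summary* is a randomized encoding of a hypergraph $H$ from which, given a query $d$, one computes a number $\tilde\rho_\lambda$ for every label. For each $H$ and $d$ there must be an event $\mathcal E$ of probability at least $1-\beta$ such that:

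1. on $\mathcal E$, every label satisfies $0\le\tilde\rho_\lambda\le\rho_\lambda$;
2. every $e\in H$ satisfies $\mathbb E[(\rho_e-\tilde\rho_e)^2\,1_{\mathcal E}]\le\eta^2Q_H(d)$.

**Lemma 4.2.** *Let $H$ have at most $m$ hyperedges, and set*
$$J=\lceil\log(Cm)\rceil,\qquad \eta=\frac{\epsilon}{2C\sqrt J},\qquad \beta=\frac1{CJ}.$$
*The estimator (2) below uses $J$ independent $(\eta,\beta)$-length summaries. For each fixed $d$, it equals $(1\pm\epsilon)Q_H(d)$ with probability at least $1-4/C$.*

### 4.1 Construction

Choose independent hash functions $\sigma_0,\dots,\sigma_{J-1}$ from labels to $\{\pm1\}$, each with uniform and pairwise independent values. Let $H_0=H$ and $H_{j+1}=\{e\in H_j:\sigma_j(e)=-1\}$. For each $j<J$, store a length summary of $H_j$, using fresh randomness. Given a query, let $\tilde\rho^{(j)}$ be the lengths decoded at level $j$, and output
$$Y=\sum_{j<J}2^j\sum_\lambda\sigma_j(\lambda)\big(\tilde\rho^{(j)}_\lambda\big)^2 .\tag{2}$$

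### 4.2 Correctness

*Proof of Lemma 4.2.* Write $Q_j=Q_{H_j}(d)$ and $Q=Q_0$, and let $\mathcal E_j$ be the event of Definition 4.1 at level $j$. If $Q=0$, then $Y=0$ whenever all $\mathcal E_j$ hold. So assume $Q>0$.

Each of the following three events fails with probability at most $1/C$:

- all the events $\mathcal E_j$ hold;
- $H_J$ is empty, since its expected size is at most $m2^{-J}$;
- $2^jQ_j\le CQ$ for all $j$, by the maximal inequality for the non-negative martingale $2^jQ_j$.

Define
$$D_j=2^j\cdot1[2^jQ_j\le CQ]\cdot1_{\mathcal E_j}\sum_{e\in H_j}\sigma_j(e)\Big(\rho_e^2-\big(\tilde\rho^{(j)}_e\big)^2\Big).$$
We have $\sum_{e\in H_j}\sigma_j(e)\rho_e^2=Q_j-2Q_{j+1}$, and $\sum_{j<J}2^j(Q_j-2Q_{j+1})=Q-2^JQ_J$. So when the three events hold, $Q-Y=\sum_jD_j$.

Condition on $\sigma_0,\dots,\sigma_{j-1}$ and on the randomness of summaries $0,\dots,j$. This fixes $D_0,\dots,D_{j-1}$, and everything in $D_j$ except $\sigma_j$. Thus $D_j$ has conditional mean zero. By pairwise independence and property 1, its conditional second moment is at most
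$$4^j\cdot1[2^jQ_j\le CQ]\sum_{e\in H_j}4\rho_e^2\big(\rho_e-\tilde\rho^{(j)}_e\big)^2\,1_{\mathcal E_j}.$$
Averaging over summary $j$ and using property 2 bounds this by
$$4\eta^2(2^jQ_j)^2\,1[2^jQ_j\le CQ]\le4C\eta^2Q\cdot2^jQ_j .$$
Hence $\mathbb ED_j^2\le4C\eta^2Q^2$. The $D_j$ are orthogonal, so
$$\mathbb E\Big(\sum_jD_j\Big)^2\le4CJ\eta^2Q^2=\epsilon^2Q^2/C .$$
By Chebyshev's inequality, $|\sum_jD_j|\le\epsilon Q$ except with probability $1/C$. ∎

The proof uses only that the energy is a sum of squared lengths. It therefore applies to directed hypergraphs as well.

## 5 Spectral Sketches of General Hypergraphs

In this section we prove Theorem 1.1. The main step is the following lemma.

**Lemma 5.1.** *Given a weighted hypergraph $H$ and $\eta\in(0,1)$, one can choose in randomized polynomial time non-empty cores $c(e)\subseteq e$ with two properties. The cores with at least two vertices have total size $O(n\eta^{-2}\log n)$. The numbers $\tilde\rho_e=\sqrt{w_e}\,\mathrm{diam}_d(c(e))$ form an $(\eta,0)$-length summary.*

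Cores with a single vertex have diameter zero and are not stored.

### 5.1 Construction

Let $\kappa=2\lceil\log n\rceil$ and $K=\lceil4\kappa/\eta^2\rceil$. Give each hyperedge an independent uniform color in $[K]$. For each color, start with the empty graph on $V$ and process the hyperedges of that color in order of non-increasing weight.

To process $e$, choose any vertex $a_e\in e$ and set $c(e)=\{a_e\}$. Then consider the other vertices $v\in e$ in turn. If the current graph has no path of at most $\kappa$ edges from $v$ to $a_e$, add the edge $a_ev$ to the graph and add $v$ to $c(e)$. We say that $e$ *owns* this edge.

### 5.2 Correctness

Let $T_e$ be the sum of $\rho_f^2$ over the hyperedges $f\ne e$ that have the color of $e$.

**Claim 5.2.** *Every $v\in e$ satisfies $w_e\,d(v,c(e))^2\le\kappa T_e$.*

We first deduce the lemma from the claim.

*Proof of Lemma 5.1.* Each of the $K$ graphs has girth greater than $\kappa$. A graph of girth greater than $2k$ has at most $n^{1+1/k}+n$ edges, so each has at most $3n$ edges. If $e$ owns $s\ge1$ edges, its core has $s+1\le2s$ vertices. The total size is therefore at most $6nK$.

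Since $c(e)\subseteq e$, we have $\tilde\rho_e\le\rho_e$. Applying Claim 5.2 to both ends of a diameter of $e$ gives $\rho_e-\tilde\rho_e\le2\sqrt{\kappa T_e}$. Finally $\mathbb ET_e\le Q_H(d)/K$, so
$$\mathbb E(\rho_e-\tilde\rho_e)^2\le4\kappa Q_H(d)/K\le\eta^2Q_H(d).\qquad∎$$

*Proof of Claim 5.2.* We may assume $v\notin c(e)$. When $v$ was considered, there was a simple path of at most $\kappa$ edges from $v$ to $a_e$. Stop this path at its first vertex in $c(e)$.

An edge owned by $e$ has both ends in $c(e)$, so the shortened path contains no such edge. Let $F$ be the set of owners of its edges. Then $|F|\le\kappa$, and every $f\in F$ has the color of $e$, differs from $e$, and satisfies $w_f\ge w_e$.

The edges owned by $f$ form a star inside $f$. The path therefore uses either one of them or two consecutive ones, and this segment joins two vertices of $f$. By the triangle inequality and Cauchy–Schwarz,
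$$\sqrt{w_e}\,d(v,c(e))\le\sum_{f\in F}\sqrt{w_f}\,\mathrm{diam}_d(f)\le\sqrt{\kappa T_e}.\qquad∎$$

### 5.3 Many Hyperedges and Proof of Theorem 1.1

The number of levels in Lemma 4.2 grows with $\log m$, which could be as large as $r$. We first reduce $m$ by sampling, with probabilities in the style of [SY19].

*Proof of Theorem 1.1.* For $u\ne v$, let $W_{uv}$ be the total weight of the hyperedges containing both vertices. Put
$$p_e=\frac{w_e}{\min_{u\ne v\in e}W_{uv}},\qquad P=\sum_ep_e .$$
Charging each $e$ to its minimizing pair gives $P\le n^2$. Also $P\ge1$, since $p_e\ge w_e/W$.

If $u,v$ attain the diameter of $e$, then $Q_G(d)\ge W_{uv}\,d(u,v)^2$. Hence $\rho_e^2\le p_eQ_G(d)$.

Draw $m=\lceil Cn^2/\epsilon^2\rceil$ independent hyperedges, choosing $e$ with probability $p_e/P$. Give each sample its own label and the weight $w_eP/(mp_e)$. The energy of the sample is an average of $m$ independent variables with mean $Q_G(d)$ and values in $[0,n^2Q_G(d)]$. Its variance is at most $n^2Q_G(d)^2/m$, so it equals $(1\pm\epsilon)Q_G(d)$ except with probability $1/C$.

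The new weights lie in $[1/m,n^2W]$. Round them to powers of $1+\epsilon$, and call the result $H$.

Apply Lemma 4.2 to $H$, using the summaries of Lemma 5.1. The cores do not depend on the query. Thus (2) is the energy of a signed hypergraph, which contains the level-$j$ core of each $e\in H_j$ with weight $\sigma_j(e)2^jw_e$. Its total size is
$$O(Jn\eta^{-2}\log n)=O(n\epsilon^{-2}J^2\log n),\qquad J=O(\log(n/\epsilon)).$$
A weight is specified by a sign, a level and an exponent, which gives the stated number of bits. The failure probability is at most $5/C$. Running the construction with $\epsilon/4$ absorbs the three multiplicative errors. ∎

## 6 Linear Sketches

In this section we prove Theorem 1.2. Label a hyperedge by $\lambda(e)=(\phi(e),w_e)$, where $\phi$ is a pairwise independent hash function with range of size between $Cm^2$ and $2Cm^2$. It takes $O(n+\log m)$ random bits. The labels in the final hypergraph are distinct except with probability $1/C$, and we condition on this event.

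**Lemma 6.1.** *Under the assumptions of Theorem 1.2, there is an $(\eta,\beta)$-length summary in which every vertex holds an integer vector of $\eta^{-2}\log^{O(1)}(nmW/\beta)$ bits. This vector is a sum of contributions from the hyperedges containing the vertex.*

### 6.1 Construction

Put a hyperedge in *class* $i$ if $2^{i-1}<|e|\le2^i$. For each class $i$, choose $R=O(\log(m/\beta))$ independent uniformly random maps $g:V\to[2^i]$. The fibers of $g$ are its *buckets*.

For each such $g$, define a matrix $M^g$. Its columns are indexed by $V$, and its rows by triples $(\lambda,u,v)$ with $u<v$. Whenever a hyperedge $e$ of class $i$ meets a bucket in exactly two vertices $u<v$, call them *partners in $e$*. In that case, row $(\lambda(e),u,v)$ has the entry $\lceil\sqrt{w_e}\rceil$ in column $u$ and its negative in column $v$. All other entries are zero.

Take $\Pi$ from Lemma 2.2, with $\theta=\eta/4$ and failure probability $\beta/(2nR\lceil\log n\rceil)$. For every $g$, vertex $v$ stores $\Pi M^g_v$, where $M^g_v$ is column $v$. The stored entries have absolute value at most $2m\sqrt W$, so the space is as claimed.

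Given a query $d$, consider for every $g$ and every $a\in V$ the vector
$$z^{g,a}=\sum_{v:\,g(v)=g(a)}d(a,v)\,M^g_v .$$
The decoder forms $\Pi z^{g,a}$ from the stored vectors and applies Lemma 2.2. Let $c(\lambda)$ be the set of vertices that occur in a reported triple with label $\lambda$. If $\lambda$ records the weight $w$, output $\tilde\rho_\lambda=\sqrt w\,\mathrm{diam}_d(c(\lambda))$, where the empty set has diameter zero.

### 6.2 Correctness

*Proof of Lemma 6.1.* With probability $1-\beta/2$, all applications of Lemma 2.2 succeed. Assume that they do. Every reported triple is then a non-zero row of some $M^g$. So $c(\lambda(e))\subseteq e$, and $c(\lambda)$ is empty for unused labels. This gives property 1 of Definition 4.1.

Let $Q=Q_H(d)$, which we may assume positive, and let $\tau=\eta\sqrt Q/2$. Write $d_e=\sqrt{w_e}\,d$.

Each hyperedge contributes at most one non-zero coordinate to $z^{g,a}$. By the triangle inequality, that coordinate has absolute value at most $2\rho_e$. Hence $\|z^{g,a}\|_2\le2\sqrt Q$.

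If $a$ and $u$ are partners in $e$, their coordinate of $z^{g,a}$ has absolute value at least $d_e(a,u)$. Since $\tau\ge\theta\|z^{g,a}\|_2$, we conclude that
$$\text{partners }a,u\text{ in }e\text{ with }d_e(a,u)\ge\tau\text{ are reported.}\tag{3}$$

For $e$ in class $i$ and one map $g$, a given vertex $a\in e$ has a partner with probability
$$(|e|-1)\,2^{-i}\,(1-2^{-i})^{|e|-2}\ge1/6 .$$
When the partner exists, it is uniform in $e\setminus\{a\}$. So for any $X\subseteq e\setminus\{a\}$ with $|X|\ge|e|/2$, some map gives $a$ a partner in $X$, except with probability $(11/12)^R$.

We now show that $\rho_e-\tilde\rho_e\le2\tau$. This is immediate if $\rho_e\le2\tau$. Otherwise let $a,b$ attain the diameter of $e$. Let $N_a$ and $N_b$ be the sets of vertices of $e$ at $d_e$-distance less than $\tau$ from $a$ and from $b$, respectively.

- Suppose $|N_b|\ge|e|/2$. Then $a$ gets a partner $u\in N_b$, and $d_e(a,u)>\rho_e-\tau>\tau$. By (3), $\tilde\rho_e\ge\rho_e-\tau$. The case $|N_a|\ge|e|/2$ is symmetric.
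- Otherwise $a$ gets a partner in $e\setminus N_a$, and $b$ gets a partner in $e\setminus N_b$. By (3), both $a$ and $b$ are reported, so $\tilde\rho_e=\rho_e$.

The required partners exist for all hyperedges except with probability $2m(11/12)^R\le\beta/2$. Thus with probability $1-\beta$, every error is at most $2\tau=\eta\sqrt Q$. This gives property 2. ∎

*Proof of Theorem 1.2.* Use Lemma 6.1 in Lemma 4.2. The total failure probability is at most $5/C$. Whether $e$ belongs to $H_j$ depends only on its label and the hash functions. So every stored vector is a sum of terms that each depend on one weighted hyperedge, and a deletion subtracts the corresponding term. The maps $g$ take $n\log^{O(1)}(nmW)$ bits in total, and the other random bits also fit within the stated bound. ∎

## 7 Lower Bounds

Sections 7.1 and 7.2 prove the following lemma. We deduce Theorems 1.3 and 1.5 from it in Section 7.3, and prove Theorem 1.4 in Section 7.4.

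**Lemma 7.1.** *Let $b,k,q,\ell\ge1$ and $t\ge2$ be integers, let $s\ge1$ be a power of two, and put $L=s^q$. Assume $2^q\epsilon\sqrt L\le2^{-7}$. Consider a sketch for unweighted $(t+q+1)$-uniform hypergraphs on at least $b(k+qs+t2^\ell)$ vertices. Suppose that for every hypergraph and every fixed family of at most $2^{k+q}$ cuts, it approximates all of them within $1\pm\epsilon$ with probability $1-2^{-7}$. Then it has at least $bt\ell kL/23$ bits.*

### 7.1 Construction

The hypergraph consists of $b$ independent blocks on disjoint vertex sets. Any remaining vertices are isolated. A block has the following vertex classes:

- an address class $U$ of size $k$;
- address classes $P_1,\dots,P_q$, each a copy of $\mathbb F_2^{\log s}$;
- data classes $R_1,\dots,R_t$, each a copy of $\{0,1\}^\ell$.

Let $P=P_1\times\dots\times P_q$, so that $|P|=L$. For every $(u,p)\in U\times P$ there is one hyperedge. It contains $u,p_1,\dots,p_q$ and an independent uniform vertex of each data class.

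For $(i,j)\in[t]\times[\ell]$, let $Z^{ij}(u,p)$ be bit $j$ of the vertex that this hyperedge takes from $R_i$. Over all blocks, these are $N=bt\ell kL$ independent uniform bits.

For $A\subseteq U$ and a box $X=X_1\times\dots\times X_q\subseteq P$, let
$$S=(U\setminus A)\cup\bigcup_{a=1}^q(P_a\setminus X_a)\cup\{z\in R_i:z_j=0\}.$$
No hyperedge is contained in $S$, because $t\ge2$. A hyperedge of this block avoids $S$ exactly when $(u,p)\in A\times X$ and $Z^{ij}(u,p)=1$. The other blocks do not meet $S$. Therefore
$$\mathrm{cut}(S)=|\{e:e\cap S\ne\emptyset\}|=kL-\sum_{(u,p)\in A\times X}Z^{ij}(u,p).\tag{4}$$

### 7.2 Decoding

Fix a block, a pair $(i,j)$ and a character $\chi:P\to\{\pm1\}$. Define $y\in\mathbb R^U$ by
$$y_u=L^{-1/2}\sum_{p\in P}\chi(p)\big(2Z^{ij}(u,p)-1\big).$$

**Claim 7.2.** *From the sketch one can compute $\xi\in\{\pm1\}^U$ with $\mathbb E\langle\xi,y\rangle\ge k/4$.*

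*Proof of Lemma 7.1.* Concatenate the vectors $y$, and likewise the vectors $\xi$, over all blocks, pairs and characters. This gives $\mathbf y\in\mathbb R^N$ and $\boldsymbol\xi\in\{\pm1\}^N$ with $\mathbb E\langle\boldsymbol\xi,\mathbf y\rangle\ge N/4$.

The vector $\mathbf y$ is an orthogonal transformation of a uniform sign vector. Its inner product with any fixed sign vector is thus subgaussian with variance proxy $N$. If the sketch has $B$ bits, then for each value of the shared randomness, $\boldsymbol\xi$ takes at most $2^B$ values. The standard bound on a maximum of subgaussian variables gives
$$N/4\le\sqrt{2NB\ln2}.$$
Hence $B\ge N/23$. ∎

*Proof of Claim 7.2.* The character $\chi$ is a product of characters of the $P_a$. So $P$ splits into at most $2^q$ boxes on which $\chi$ is constant. Query the cuts (4) for these boxes and all $A\subseteq U$. There are at most $2^{k+q}$ queries. Let $\mathcal B$ be the event that some answer is wrong, so that $\Pr[\mathcal B]\le2^{-7}$.

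Outside $\mathcal B$, each answer has additive error at most $\epsilon kL$. The answers then give every sum $\sum_{u\in A}y_u$ up to error
$$2L^{-1/2}\cdot2^q\epsilon kL\le k/64 .$$
Let $\hat y$ be any vector whose subset sums are all within $k/64$ of these estimates, or $\hat y=0$ if there is none. Let $\xi$ be its vector of signs, with ties broken arbitrarily.

Outside $\mathcal B$, every subset sum of $\hat y-y$ has absolute value at most $k/32$. Thus $\|\hat y-y\|_1\le k/16$, and $\langle\xi,y\rangle\ge\|y\|_1-k/8$. In all cases, therefore,
$$\langle\xi,y\rangle\ge\|y\|_1-k/8-2\|y\|_1\,1_{\mathcal B}.$$
We have $\mathbb Ey_u^2=1$ and $\mathbb Ey_u^4\le3$. Hölder's inequality gives $\mathbb E|y_u|\ge1/\sqrt3$, and Cauchy–Schwarz gives $\mathbb E[|y_u|1_{\mathcal B}]\le2^{-7/2}$. Hence
$$\mathbb E\langle\xi,y\rangle\ge k\big(1/\sqrt3-1/8-2^{-5/2}\big)\ge k/4.\qquad∎$$

### 7.3 Proofs of Theorems 1.3 and 1.5

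*Proof of Theorem 1.3.* By taking medians of a constant number of copies, we may assume that all cuts are correct with probability $1-2^{-7}$. Apply Lemma 7.1 with
$$b=q=1,\qquad k=\lfloor n/8\rfloor,\qquad t=r-2,\qquad \ell=\lfloor\log(n/4r)\rfloor .$$
Let $s=L$ be the largest power of two that is at most $(2^8\epsilon)^{-2}$. The assumptions give $\ell\ge1$ and $1\le s\le n/8$. The construction uses at most $n/8+n/8+n/4=n/2$ vertices, and $t\ell kL=\Omega(nr\log(n/r)/\epsilon^2)$. ∎

*Proof of Theorem 1.5.* For the upper bound, either store a sparsifier from Theorem 2.1 or take the median of $O(\log(1/\delta))$ sketches from Theorem 1.1. Both options answer vector queries.

For the lower bound it suffices to consider cut queries. Set
$$q=\lceil4/\gamma\rceil,\quad \ell=1,\quad t=\lfloor r/16\rfloor,\quad k=\min\{t,\lfloor\log(1/\delta)\rfloor\},\quad b=\lfloor n/r\rfloor .$$
Let $s$ be the largest power of two with $s^q\le(2^{q+7}\epsilon)^{-2}$. Then $L=\Omega_\gamma(\epsilon^{-2})$ and $s\le\epsilon^{-\gamma/2}\le\sqrt r$.

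Since $\epsilon$ is small and $r\ge\epsilon^{-\gamma}$, we have $t\ge2$, $t+q+2\le r$ and $qs\le r/4$. So a block has at most $r/2$ vertices, and the construction has at most $n/2$.

By (1), the median of $20(q+8)+1$ copies of the sketch fails on each query with probability at most $\delta^{q+8}\le2^{-k-q-7}$. A union bound shows that it satisfies the hypothesis of Lemma 7.1. The original sketch therefore has
$$\Omega_\gamma(btkL)=\Omega_\gamma\big(n\min\{r,\log(1/\delta)\}/\epsilon^2\big)$$
bits. ∎

### 7.4 Non-negative Weights

A *sunflower* consists of a set $P$ of $N$ petals, a kernel $R$ of $N\ge2$ further vertices, and the hyperedges $\{u\}\cup R$ for $u\in P$. Let $G$ consist of $b=\lfloor n/2N\rfloor$ disjoint sunflowers. It has rank $N+1$ and $\Omega(n)$ kernel vertices.

For a kernel vertex $v$, let $F_v$ be the set of hyperedges of $H$ that contain $v$ and meet the petal set $P$ of its sunflower. Call $v$ *covered* if $F_v$ has total weight at least $N/3$.

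**Claim 7.3.** *Under either guarantee of Theorem 1.4, each kernel vertex is covered with probability at least $0.997$.*

*Proof.* The cuts $P$, $\{v\}$ and $P\cup\{v\}$ all have value $N$ in $G$. With probability $0.997$, all three are preserved within $1\pm1/9$, and then
$$\mathrm{cut}_H(P)+\mathrm{cut}_H(\{v\})-\mathrm{cut}_H(P\cup\{v\})\ge2N/3 .$$
A hyperedge outside $F_v$ contributes zero to the left side. A hyperedge in $F_v$ contributes at most twice its weight. ∎

*Proof of Theorem 1.4, part 1.* Take $N=\min\{r-1,\lfloor\sqrt n/1000\rfloor\}$, so that $b\ge250000N$. For a petal $u$, write $D(u)=\mathrm{cut}_H(\{u\})$, and call $u$ *normal* if $D(u)\in[0.99,1.01]$. Call a sunflower *closed* if its vertex set has cut value zero in $H$. Let $S$ consist of one independent uniform petal from each sunflower, so that $\mathrm{cut}_G(S)=b$.

By Markov's inequality, the following hold together with probability at least $3/4$ over $H$:

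- $\Pr_S[\mathrm{cut}_H(S)\le1.01b]\ge1/2$;
- at least $98\%$ of the petals are normal and lie in closed sunflowers;
- at least $97\%$ of the kernel vertices are covered.

Fix such an $H$. Let $X$ be the sum of $\min\{D(u),N\}$ over the petals $u\in S$ that lie in closed sunflowers. The weights are non-negative and no hyperedge of positive weight leaves a closed sunflower, so $X\le\mathrm{cut}_H(S)$.

Let $\mu=\mathbb E_SX$. The variance of $X$ is at most $N\mu$. If $\mu>1.02b$, Chebyshev's inequality would give
$$\Pr[X\le1.01b]\le102^2N/\mu<1/2,$$
a contradiction. Hence $\mu\le1.02b$.

Normal petals contribute at least $0.97b$ to $\mu$. For a closed sunflower, let $\alpha$ be the sum of $\min\{D(u),N\}$ over its petals that are not normal. These sums total at most $0.05bN$, so at most $0.3b$ of them reach $N/6$. At most $0.02b$ sunflowers are not closed. Consequently, at least $65\%$ of the kernel vertices are covered and lie in a closed sunflower with $\alpha<N/6$.

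Let $v$ be such a vertex. Since $\alpha<N$, no term of $\alpha$ is truncated. The hyperedges of $F_v$ that contain a petal which is not normal therefore weigh less than $N/6$ in total. The remaining ones weigh at least $N/6$ in total. Each of them contains a normal petal, and so has weight at most $1.01$. Thus $v$ has degree at least $N/7$, and $H$ has total size $\Omega(nN)$. ∎

*Proof of Theorem 1.4, part 2.* Let $N=2^I$ be the largest power of two that is at most $\min\{r-1,n/2\}$, and let $\epsilon=1/(24\log r)$. Fix a kernel vertex $v$, and order the petals of its sunflower at random. For $0\le i\le I$, let $A_i$ consist of the first $N2^{-i}$ petals. With independent uniform bits $\zeta_i\in\{0,1\}$, consider the query
$$x=\sum_{i=0}^I\zeta_i\,2^{i/2}\,1_{A_i}.$$
Its energy in $G$ is
$$Q_G(x)=N\sum_{i,j}\zeta_i\zeta_j2^{-|i-j|/2}\le6N(I+1).$$
Changing one $\zeta_i$ from $0$ to $1$ raises this by at most $11N$.

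The sets $A_i$ are nested, so the range of $x$ on a hyperedge is the sum of $\zeta_i2^{i/2}$ over the sets $A_i$ that cut it. Since the weights of $H$ are non-negative, the same change raises $Q_H(x)$ by at least $2^i\,\mathrm{cut}_H(A_i)$. If $H$ is correct both before and after the change, then
$$2^i\,\mathrm{cut}_H(A_i)\le11N+12\epsilon N(I+1)\le12N .\tag{5}$$
So if (5) is violated for some $i$, then $H$ errs for at least half of the choices of $\zeta$.

Fix an $H$ in which $v$ is covered and has degree at most $N/200$. Assign each hyperedge of $F_v$ to one of its vertices in $P$, and let $\omega_u$ be the weight assigned to $u$. The petals with $\omega_u\le12$ receive at most $12N/200$ in total. So those with $\omega_u>12$ receive at least $N/4$.

For each petal with $\omega_u>12$, let $i(u)\le I$ be the least $i\ge0$ such that $2^i\omega_u>12N$. If $u\in A_{i(u)}$, then (5) is violated. This happens with probability
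$$p_u=2^{-i(u)}\ge\min\{1,\omega_u/24N\},$$
and so $\sum_up_u\ge1/96$.

Reveal the positions of these petals in order of increasing $i(u)$. Given that the earlier ones missed their prefixes, $u$ lands in its own prefix with probability at least $p_u$. Thus (5) is violated with probability at least $1-\exp(-1/96)\ge1/100$, and this $H$ errs on $x$ with probability at least $1/200$.

The query is independent of $H$, so the overall error probability is at most $0.001$. Such an $H$ therefore occurs with probability at most $0.2$. By Claim 7.3, $v$ has degree greater than $N/200$ with probability at least $0.79$. Summing over the kernel vertices gives expected total size $\Omega(nN)=\Omega(nr)$. ∎

## 8 Sketches of Directed Hypergraphs

For a query $x$, the length of a hyperarc is
$$\rho_e=\sqrt{w_e}\max_{u\in t(e),\,v\in h(e)}(x_u-x_v)_+ .$$
Let $W_{uv}$ be the total weight of the hyperarcs with $u\in t(e)$ and $v\in h(e)$. The next lemma follows the coresets of [OST23], but keeps only the labels and weights of the selected hyperarcs.

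**Lemma 8.1.** *Directed hypergraphs have an $(\eta,0)$-length summary with at most $n^2/\eta^2$ records. Each record consists of two vertices, a label and a weight.*

*Proof.* Store $(u,v,\lambda(e),w_e)$ whenever $u\in t(e)$, $v\in h(e)$ and $w_e\ge\eta^2W_{uv}$. Each ordered pair has at most $\eta^{-2}$ records. Let $\tilde\rho_e$ be the maximum of $\sqrt{w_e}\,(x_u-x_v)_+$ over the records of $e$, or zero if there are none. Then $0\le\tilde\rho_e\le\rho_e$.

Let $(u,v)$ attain $\rho_e$. If its record is stored, then $\tilde\rho_e=\rho_e$. Otherwise
$$\rho_e^2\le\eta^2W_{uv}(x_u-x_v)_+^2\le\eta^2Q_H(x).\qquad∎$$

*Proof of Theorem 1.6.* We start with the upper bound. The sampling step of Section 5.3 applies with the minimum in $p_e$ taken over $t(e)\times h(e)$. The bounds $1\le P\le n^2$ and $\rho_e^2\le p_eQ_G(x)$ hold for the same reasons. Lemmas 4.2 and 8.1 then give a for-each sketch of $\widetilde O(n^2/\epsilon^2)$ bits. Now either take the median of $O(\log(1/\delta))$ copies or store a sparsifier from Theorem 2.1.

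For the lower bounds, recall that both constructions in Section 7.3 use a set $V_0$ of at most $n/2$ vertices. Let $V_1=V\setminus V_0$. For every $h\in V_1$, draw an independent copy $G_h$ of the construction on $V_0$. Turn each of its hyperedges $e$ into a hyperarc with tail $e$ and head $\{h\}$.

For $S\subseteq V_0$, the directed cut $S\cup(V_1\setminus\{h\})$ counts exactly the hyperedges of $G_h$ that meet $S$. So (4) is available for every copy. The proof of Lemma 7.1 applies unchanged, with $b|V_1|$ blocks in place of $b$. This multiplies each lower bound by at least $n/2$.

The hyperarcs have size $t+q+2$. This is at most $r$ for the parameters of Theorem 1.5. For the for-all bound, take $t=r-3$ in the proof of Theorem 1.3. ∎
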